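# Selling Multiple Items via Social Networks to Buyers Who Can Collude

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller has $K$ identical items and relies on unit-demand buyers in a social network to invite one another to the sale. With several items, a few buyers can jointly cut off their competitors and each take an item at a lower price. We determine exactly what it costs to prevent this. We require individual rationality, no deficit, and that no coalition of at most $t$ buyers can make all its members strictly better off without side payments. Consider networks in which every buyer is a neighbour of the seller or is joined to her by $c$ disjoint paths. If $t\ge c$, the best worst-case fraction of the optimal welfare, and also of the whole-network VCG revenue, is $\min\{1,(c-1)/K\}$. If $t<c$, it is $1$. The impossibility allows arbitrary rewards and lotteries over such mechanisms, and it uses very large networks. It is matched by an ascending auction that resists coalitions of every size and always earns at least the VCG revenue among the seller's neighbours.

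## 1 Introduction

Word of mouth is a cheap way to advertise, but the people who spread the word about an auction are recruiting their own competitors. Li et al. [9] showed how the seller of one item can make it safe for them to do so. Zhao et al. [17] proposed an extension to $K$ identical items, the generalised information diffusion mechanism (GIDM). Its revenue target is $K$ times the $(K+1)$-th highest valuation among the seller's neighbours, which is what VCG earns without advertising.

GIDM is built around *critical parents*, the buyers who can exclude somebody on their own. If there are none, GIDM is simply VCG on the whole network. Well-connected networks therefore seem to be the easy case. With several items, however, buyers who can exclude competitors only together may all win by doing so. They need no side payments, and an invitation that was never sent is hard to detect.

In this paper, we ask how far the guarantee of Zhao et al. can be improved by a mechanism that is immune to such agreements. We call a network $c$-connected if every buyer who is not the seller's neighbour is joined to her by $c$ disjoint paths. Thus $c=2$ means that there are no critical parents. Let $q=\min\{K,c-1\}$.

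Our answer is that **exactly $q$ of the $K$ items can be guaranteed the whole-network price**. An ascending auction, which does not know $c$, is weakly group strategy-proof and serves the $q$ highest buyers. It sells $q$ items at no less than the VCG price of the whole network, and the others at no less than the VCG price among the seller's neighbours.

Our main result is the matching impossibility. No individually rational mechanism without deficit that resists coalitions of at most $c$ buyers guarantees more than a $q/K$ fraction of the optimal welfare or of the whole-network VCG revenue. The coalition size is also tight, since both benchmarks can be attained in full against fewer than $c$ buyers. In particular, on networks without critical parents, moving from single deviators to pairs lowers the best guarantee from $1$ to $1/K$.

Most earlier work on multiple items concerns single deviators. Takanashi et al. [14] found that GIDM is not incentive compatible on all networks. They also showed that efficiency conflicts with budget balance when there are critical parents. Incentive compatible multi-item mechanisms were later given in [2, 4, 11, 15].

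The closest of these is the MUDAN mechanism of Fang et al. [2], and our auction is essentially MUDAN with a fixed priority order. They proved a $1/K$ welfare guarantee relative to the buyers that MUDAN explores. They also proved it tight for mechanisms that sell every item and pay no rewards, on a network with critical parents. On the positive side, we add the analysis for coalitions, for revenue and for general $c$. Our impossibility holds at every connectivity $c\le K$ and allows rewards, unsold items and lotteries.

Collusion in single-item network auctions has been studied under other definitions [6, 16]. When side payments are allowed, even ordinary auctions are essentially reduced to posted prices [3]. We use the weaker notion that ascending auctions are known to satisfy [10, 12], which makes the impossibility stronger. Its main difficulty is that each member of a coalition may be offered a reward that depends on the other members' bids. We show that such rewards must satisfy the condition that characterises unique sink orientations of cubes [13]. The proof builds on a structural fact due to Bosshard and Gärtner [1].

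Section 2 sets out the model, and Section 3 shows how two buyers can manipulate GIDM. Section 4 defines our auction and Section 5 proves its properties. Section 6 proves that it is optimal, and Section 7 concludes.

## 2 The Model

We follow [17]; see [5, 8] for surveys of the setting. A seller $s$ has $K\ge1$ identical items. The buyers form a finite set $N$ and are named by positive integers. Together with $s$, they are the nodes of a connected undirected network, in which $r_i$ is the set of neighbours of node $i$. Buyer $i$ wants one item, values it at $v_i\ge0$, and has type $\theta_i=(v_i,r_i)$. An *instance* $\theta$ is a network together with the valuations.

An action of $i$ is a pair $\theta_i'=(v_i',r_i')$, consisting of a bid $v_i'\ge 0$ and a set $r_i'\subseteq r_i$ of neighbours to invite. It takes effect only if $i$ hears of the sale.

**Definition 1.** An *invitation chain* to $i$ is a path from $s$ to $i$ on which every buyer before $i$ invites the next one. A buyer *participates* if there is an invitation chain to her.

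A mechanism $(\pi,x)$ sees only $r_s$ and the actions of the participants. It chooses an allocation $\pi_i\in\{0,1\}$ with $\sum_i\pi_i\le K$ and payments $x_i\in\mathbb R$. Both are zero for non-participants. A negative payment is a *reward*.

The utility of $i$ is $u_i(\theta_i,\theta')=\pi_i(\theta')v_i-x_i(\theta')$. The *revenue* is $\sum_i x_i$ and the *welfare* is $\sum_i\pi_iv_i$. By the outcome on an instance we mean the outcome when all buyers act truthfully.

**Definition 2.** A mechanism is *individually rational* (IR) if a buyer who bids her valuation never has negative utility. It is *weakly budget balanced* (WBB) if its revenue is never negative.

**Definition 3.** A mechanism is *$t$-group strategy-proof* ($t$-GSP) if for every instance $\theta$, every set $S$ of buyers with $1\le|S|\le t$ and every action profile $\theta'$, some $i\in S$ has
$$u_i\big(\theta_i,(\theta_S,\theta'_{-S})\big)\ \ge\ u_i(\theta_i,\theta').$$
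It is *GSP* if this holds for all $t$.

Thus $1$-GSP is incentive compatibility. This is the weak form of group strategy-proofness, since a deviation counts only if every member strictly gains.

A *lottery* draws a mechanism at random, independently of the actions. We call it IR or $t$-GSP if every mechanism it may draw is so. Its welfare, revenue and budget balance are measured in expectation.

**Definition 4.** An instance is *$c$-connected* if every buyer outside $r_s$ is joined to $s$ by $c$ paths, no two of which share an intermediate node.

The incentive and budget properties are required on all instances, while performance is measured on the $c$-connected ones.

For a set $T$ of buyers, let $v^{(k)}(T)$ be the $k$-th highest valuation in $T$, or $0$ if $|T|<k$. Ties are always broken by name. VCG among $T$ serves the $K$ highest bidders in $T$ and charges each the $(K+1)$-th highest bid. The revenue target of [17] is $Kv^{(K+1)}(r_s)$. Our benchmarks are the optimal welfare $\sum_{k\le K}v^{(k)}(N)$ and the whole-network VCG revenue $Kv^{(K+1)}(N)$.

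## 3 GIDM When Two Buyers Act Together

Buyer $i$ is a critical parent of $j\neq i$ if she lies on every invitation chain to $j$. GIDM starts from the efficient allocation and passes items towards the winners through their critical parents, each of whom may keep an item or receive a reward. By Menger's theorem, an instance has no critical parents exactly when it is $2$-connected. On such an instance, GIDM has the same outcome as VCG among $N$.

**Example 1.** Let $K=2$. The seller's neighbours are buyers $1,2,3$, with valuations $6,5,1$. Buyer $4$ has valuation $4$ and is a neighbour of buyers $1$ and $2$. The instance is $2$-connected, so GIDM sells to buyers $1$ and $2$ at price $4$.

If only one of them fails to invite buyer $4$, the other still does. If both fail to invite her, the seller sees just her three neighbours and both win at price $1$. Each gains $3$, and the revenue falls from $8$ to $2$.

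To break up this coalition, it is enough to guarantee one member what she would get from the agreement. The next mechanism does this whenever the remaining candidates are few enough to share the remaining items.

## 4 The Ascending Frontier Mechanism

The mechanism explores the network as MUDAN [2] does. It reads a buyer's invitations only after her own outcome is final.

> **Ascending Frontier Mechanism (AFM)**
>
> Start with the active set $A=r_s$, the supply $m=K$ and the price $p=0$. While $m>0$ and $A\neq\emptyset$, repeat the following two steps.
>
> 1. Settle one active buyer $i$:
>    - **Drop.** If $|A|>m$, let $i$ be the lowest bidder in $A$. She loses. Set $p=\max\{p,v_i'\}$.
>    - **Sale.** If $|A|\le m$, let $i$ be the buyer in $A$ with the smallest name. She wins and pays $p$. Set $m=m-1$.
> 2. Remove $i$ from $A$, and add every buyer in $r_i'$ who has not been active before.
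>
> Buyers who do not win pay nothing.

In Example 1, AFM first drops buyer $3$ and sets $p=1$. Two buyers remain for two items, so buyer $1$ wins at price $1$. Her invitation activates buyer $4$, who is dropped, and buyer $2$ wins at price $4$. The revenue is $5$, and buyer $1$ has nothing to gain from an agreement with buyer $2$.

## 5 Properties of AFM

We first check that AFM sells as many items as possible, a property called non-wastefulness in [7], at prices the winners can afford.

**Theorem 1.** *AFM is IR and pays no rewards, so it is WBB. With $n$ participants it sells $\min\{K,n\}$ items.*

*Proof.* Before the first drop, $p=0$. We claim that after the first drop, $A$ always contains $m$ buyers who bid at least $p$.

A drop leaves the $m$ highest bidders in $A$. If the new price equals the dropped bid, as it does at the first drop, they all bid at least that price. Otherwise the price is unchanged and the claim persists. At a sale we have $|A|\le m$, so $A$ consists of exactly these $m$ buyers, and $m-1$ of them remain. This proves the claim, and it shows that no winner pays more than her bid.

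If there is a drop, the claim implies that the loop ends only when $m=0$. If there is no drop and the loop ends with $m>0$, then $A=\emptyset$, so every participant has been settled and has won. ∎

The next proof is the usual argument for ascending auctions [10, 12], with invitations added.

**Theorem 2.** *AFM is GSP.*

*Proof.* Suppose that all members of $S$ strictly gain from a deviation. By Theorem 1, each of them wins in the deviating run at a price below her valuation. Compare this run with the run in which $S$ is truthful. Suppose that the two runs have agreed so far and have settled no member of $S$.

- If the next step is a sale, both runs sell to the same buyer at the same price. She does not gain, so she is not in $S$.
- If the next step is a drop, the deviating run drops some $j\notin S$, who is the lowest bidder in $A\setminus S$. The truthful run drops either $j$ or some $i\in S$ with $v_i\le v_j'$. In the second case, the price in the deviating run is at least $v_i$ from now on, so $i$ cannot gain. Hence both runs drop $j$.

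In either case both runs settle the same buyer outside $S$, whose action is the same in both, so they still agree. By induction no member of $S$ is ever settled, a contradiction. ∎

**Theorem 3.** *On every instance, the revenue of AFM is at least $Kv^{(K+1)}(r_s)$. On a $c$-connected instance, with $q=\min\{K,c-1\}$, the $q$ highest buyers all win and the revenue is at least*
$$(K-q)\,v^{(K+1)}(r_s)+q\,v^{(K+1)}(N).\tag{1}$$

*Proof.* If $|N|\le K$, everybody wins and both revenue bounds are zero. So let $|N|>K$, in which case all $K$ items are sold.

At the first sale at most $K$ buyers are active, and every other member of $r_s$ has been dropped. Hence $p\ge v^{(K+1)}(r_s)$. The price never falls, so the first claim follows.

Now let $q\geq 1$, and consider the moment of the sale with $m=q$. Suppose that some buyer has never been active. On each of her $c$ paths, the first unsettled buyer belongs to $r_s$ or was invited by a settled buyer, and is therefore active. These $c$ buyers are intermediate nodes of their paths, so they are distinct. This contradicts $|A|\le q<c$.

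Thus every buyer has been active by this moment, and all but at most $K$ have been dropped. Hence $p\ge v^{(K+1)}(N)$ for the last $q$ sales, which gives (1).

From this moment nobody joins $A$ and $|A|\le m$ remains true, so all active buyers win. Every buyer dropped earlier was outranked by at least $m\ge q$ others. So none of the $q$ highest buyers is dropped, and they all win. ∎

AFM therefore obtains a $q/K$ fraction of both benchmarks. When $c>K$, its outcome is that of VCG among $N$.

## 6 Optimality of AFM

AFM gives up items to break coalitions. One might hope to pay rewards instead, as GIDM does, and keep the items for better buyers. We now show that this cannot improve the guarantee, even if the seller accepts a deficit of any fixed multiple of the highest valuation.

**Theorem 4.** *Let $1\le c\le K$, $\beta\ge0$ and $\varepsilon>0$. Take any IR and $c$-GSP mechanism or lottery whose expected revenue on every instance is at least $-\beta\, v^{(1)}(N)$. Then there is a $c$-connected instance whose $K+1$ highest valuations all equal some $w>0$, and on which the expected welfare and the expected revenue are both less than $(c-1+\varepsilon)w$.*

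By IR the revenue is at most the welfare, so it suffices to bound the welfare.

We use *layered networks*. Each layer $L_g$ is a clique of $K+1$ buyers, and the first layer is $r_s$. Each layer contains a *gate* $X_g$ of $c$ buyers, every one of whom is a neighbour of the whole next layer. There are no other edges. A buyer beyond the first layer has $c$ disjoint paths through the earlier gates, so the network is $c$-connected. The buyers in $L_g\setminus X_g$ have a common valuation $w_g>0$.

The *test* $T_g$ is the instance obtained by deleting all layers after $L_g$ and giving valuation $w_g$ to all of $L_g$. It is also $c$-connected, and it does not depend on which buyers form $X_g$. We use two facts about tests.

- **(F1)** If all members of $X_g$ win in $T_g$, then in the full instance they can jointly obtain an item each at a price of at most $w_g$. They bid $w_g$ and do not invite the next layer. The mechanism then sees $T_g$, and IR bounds the prices.
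- **(F2)** Let $M\geq1$, and suppose that all valuations before layer $g$ are at most $w_g/M$. Then the $K+1$ highest valuations of $T_g$ equal $w_g$. If fewer than $c$ buyers of $L_g$ win in $T_g$, its welfare is at most $(c-1+K/M)w_g$.

Without rewards, these facts already give a small example.

**Proposition 1.** *For a deterministic mechanism that pays no rewards, Theorem 4 holds with an instance of at most $(K+1)^2$ buyers.*

*Proof.* Take $M>\max\{1,K/\varepsilon\}$ and $K+1$ layers. Let $w_g=M^{2g}$, and give the members of $X_g$ valuation $M^{2g+1}$. We choose the gates in order. If fewer than $c$ buyers of $L_g$ win in $T_g$, we are done by (F2). Otherwise let $X_g$ consist of $c$ of these winners.

If all $K+1$ gates get chosen, then one of them has no winner in the full instance. Its members have utility zero, and by (F1) they can all gain. This contradicts $c$-GSP. ∎

Before proving the theorem in general, we need to understand which rewards can be paid to a gate of losers. Think of $z$ below as their bids, and of $R_j(z)$ as the reward of member $j$. Group strategy-proofness says that whenever some members change their bids, one of them does not gain. The first lemma shows that one of them must then be left exactly indifferent.

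**Lemma 1.** *Let $R_1,\dots,R_c$ be real functions on a product set $Z=Z_1\times\dots\times Z_c$. Suppose that for all $z\ne z'$ there is a $j$ with $z_j\ne z_j'$ and $R_j(z')\le R_j(z)$. Then for all $z\neq z'$ there is a $j$ with*
$$z_j\ne z_j'\quad\text{and}\quad R_j(z')=R_j(z).\tag{2}$$

*Proof.* Suppose not. Choose a pair $z\neq z'$ with no such $j$ for which $S=\{j:z_j\ne z_j'\}$ is smallest. Identify the points that agree with $z$ or $z'$ in each coordinate with the cube $\{0,1\}^S$. Write $\bar y$ for the complement of $y$ in this cube.

For $j\in S$, let $b_j(y)=1$ if $R_j(y)>(R_j(z)+R_j(z'))/2$, and $b_j(y)=0$ otherwise. Call two distinct points $y,y'$ of the cube *loose* if $b_j(y)\ne b_j(y')$ whenever $y_j\ne y_j'$. The points $z,z'$ are loose. By the minimality of $S$, every loose pair is complementary.

We first show that
$$b(\bar y)=\overline{b(y)}\quad\text{for every }y.\tag{3}$$
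This is, in other notation, the antipodal property of pseudo unique sink orientations [1, Corollary 6]. We include a short proof.

Let $\varphi(y)=y\oplus b(y)$, where $\oplus$ is addition modulo $2$. Two distinct points are loose exactly when their images under $\varphi$ agree wherever the points differ.

Fix $j\in S$. Two points with the same $j$-th coordinate are not loose. So on each of the two facets $y_j=0$ and $y_j=1$, the map $y\mapsto\varphi(y)_{-j}$ is injective, and hence a bijection onto $\{0,1\}^{S\setminus\{j\}}$. Writing $\mu(\psi)=|\varphi^{-1}(\psi)|$, we get $\mu(\psi)+\mu(\psi')=2$ whenever $\psi$ and $\psi'$ differ only in coordinate $j$.

Since $\varphi(z)=\varphi(z')$, the function $\mu$ takes the value $2$ somewhere. The cube is connected, so $\mu$ takes only the values $0$ and $2$. Thus every $y$ shares its image with another point. The two points are loose, so the other one is $\bar y$. This proves (3).

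Next we show that $b$ is injective. If $b(y)=b(y')$, then by (3) the vectors $b(y)$ and $b(\overline{y'})$ differ in every coordinate. So $y$ and $\overline{y'}$ are distinct and loose. They are therefore complementary, which means that $y=y'$.

Hence $b$ is a bijection of the cube, and some $y$ has $b(y)=(0,\dots,0)$. By (3), $b(\bar y)=(1,\dots,1)$. So $R_j(\bar y)>R_j(y)$ for all $j\in S$, contrary to the hypothesis. ∎

From now on let $H=2^c$ and $Z=\{0,\dots,H-1\}^c$. The next lemma adapts the standard recursive search for the sink of a unique sink orientation (see [13]), keeping track of how large the coordinates become.

**Lemma 2.** *Let $a_1,\dots,a_c:Z\to\{1,\dots,H\}$ satisfy $a_j(z)\le1+\max z$. Suppose that for all $z\neq z'$ there is a $j$ with $z_j\ne z_j'$ and $a_j(z)=a_j(z')$. Then some $z\in Z$ has $a_j(z)=z_j$ for all $j$.*

*Proof.* We prove the following for $i=0,\dots,c$. If $\max z\le H-2^i$, then by changing only the first $i$ coordinates of $z$ we can reach a point $z'$ with
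$$a_j(z')=z_j'\ \text{ for all } j\le i,\qquad \max z'\le\max z+2^i-1.$$
The lemma is the case $i=c$, $z=(0,\dots,0)$. For $i=0$, take $z'=z$.

For $i\geq1$, apply the claim for $i-1$ to $z$ and obtain $z^1$. If $a_i(z^1)=z^1_i$, we are done. Otherwise replace the $i$-th coordinate of $z^1$ by $a_i(z^1)$. The maximum of the new point is at most $\max z+2^{i-1}\le H-2^{i-1}$. We can therefore apply the claim for $i-1$ again, and obtain $z^2$ with $\max z^2\le\max z+2^i-1$.

The points $z^1$ and $z^2$ are distinct, so some $j$ has $z^1_j\ne z^2_j$ and $a_j(z^1)=a_j(z^2)$. We cannot have $j>i$, because those coordinates were not changed. We cannot have $j<i$, because there $a_j$ equals the $j$-th coordinate at both points. So $j=i$, and $a_i(z^2)=a_i(z^1)=z^2_i$. Take $z'=z^2$. ∎

Together, these lemmas show that moderate rewards cannot replace items.

**Lemma 3.** *Take a deterministic $c$-GSP mechanism and positive numbers $\sigma_0,\dots,\sigma_H$ with $\sigma_{h+1}\ge2\sigma_h$. Fix an instance except for the valuations of a set $X$ of $c$ buyers. Let $\theta(z)$ be the instance in which the $j$-th member of $X$ has valuation $\sigma_{z_j}$. Suppose that*

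*(a) when the other buyers are truthful, $X$ has a joint action that gives each member an item at a price of at most $\sigma_0$; and*

*(b) for every $z\in Z$, each member of $X$ is paid less than $\sigma_{1+\max z}/2$ on $\theta(z)$.*

*Then for some $z\in Z$, a member of $X$ wins on $\theta(z)$.*

*Proof.* Suppose not. Then under the reports $\theta(z)$, the utility of the $j$-th member is the amount $R_j(z)$ paid to her, whatever her true valuation. If the true instance is $\theta(z)$, the members with $z_j\neq z_j'$ can produce the reports $\theta(z')$. So $c$-GSP gives the hypothesis of Lemma 1, and (2) holds.

Let $a_j(z)$ be the least $h\ge1$ with $R_j(z)<\sigma_h/2$. By (b), it exists and is at most $1+\max z$. It is determined by $R_j(z)$, so (2) gives the remaining hypothesis of Lemma 2. At the resulting fixed point $z$, every $j$ has $z_j\ge1$ and
$$R_j(z)<\sigma_{z_j}/2\le\sigma_{z_j}-\sigma_0.$$
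On $\theta(z)$, the action in (a) therefore makes every member of $X$ strictly better off, a contradiction. ∎

It remains to enforce (b). The obstacle is that the seller can fund large rewards for an early gate from the payments of later, richer layers. We therefore hide each relevant gate among so many similar gates that she cannot pay them all. This has to be done at each of $H$ scales.

*Proof of Theorem 4.* Let $M\ge2$, $B$ and $D$ be positive integers, to be chosen at the end.

**The scales.** We build $B$ rooted trees of height $H$, one after another and depth first. When a node $\tau$ is created, it receives the next unused number $\nu(\tau)\in\{0,1,2,\dots\}$ and the *scale* $\sigma(\tau)=M^{-\nu(\tau)}$. If its height is positive, we then build $D/\sigma(\tau)$ subtrees below it, one after another, each of height one less. By induction on the height, the construction terminates. The numbers in the subtree of $\tau$ form an interval that starts at $\nu(\tau)$.

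Each leaf $g$ corresponds to a layer $L_g$ with $w_g=\sigma(g)$. The layers are arranged by increasing scale, starting from the seller. Let $g^h$ be the ancestor of $g$ at height $h$, with $g^0=g$. Then $\sigma(g^{h+1})\ge2\sigma(g^h)$.

**The random instance.** Make the following choices independently of each other and of the lottery.

- For each leaf $g$, choose the gate $X_g$ uniformly among the $c$-subsets of $L_g$.
- For each internal node, choose a uniformly random child, called its *pointer*.
- For each leaf $g$ and each $h\in\{0,\dots,H\}$, choose $y^{g,h}$ uniformly from $\{0,\dots,h\}^c$.

Following the pointers down from a node leads to a leaf, which *represents* that node. Let $h(g)$ be the largest $h$ such that $g$ represents $g^h$.

We say that gate $X_g$ has *pattern* $z$ if its $j$-th member, in order of names, has valuation $\sigma(g^{z_j})$. Let $\theta$ be the layered instance in which every gate $X_g$ has pattern $y^{g,h(g)}$.

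Whatever the patterns are, all valuations are at most $1$. By IR, the positive payments then total at most $K$. Hence on any such instance,
$$\text{the expected total of all rewards is at most }K+\beta.\tag{4}$$

Fix a root, and let $g$ be the random leaf that represents it. Let $\theta(z)$ be $\theta$ with the pattern of $X_g$ replaced by $z$, so that $\theta=\theta(y^{g,H})$. Let $\rho(z)\geq 0$ be the total of the rewards paid to members of $X_g$ on $\theta(z)$. We will apply Lemma 3 to $X_g$ with $\sigma_h=\sigma(g^h)$.

**Step 1: earlier valuations are small.** A buyer in a layer $f$ before $g$ has valuation $\sigma(\tau)$ for some node $\tau$ represented by $f$. All ancestors of $g$ are represented by $g$, so $g$ is not in the subtree of $\tau$. The interval of numbers of that subtree contains $\nu(f)>\nu(g)$ but not $\nu(g)$. Hence $\nu(\tau)>\nu(g)$, and $\sigma(\tau)\le w_g/M$. So (F2) applies to $T_g$.

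**Step 2: rewards are small.** Fix $h<H$ and let $\tau=g^{h+1}$. Condition on the pointers at heights above $h+1$, which determine $\tau$. Then condition on all the other choices in the instance, except the pointer of $\tau$.

The $D/\sigma(\tau)$ children of $\tau$ now have fixed representatives, and $g$ is uniformly distributed among them. Each of these representatives $f\neq g$ has $h(f)=h$. For all leaves other than these representatives, $h(\cdot)$ does not depend on the pointer of $\tau$.

In the instance $\theta(y^{g,h})$, every one of these representatives $f$, including $g$, has pattern $y^{f,h}$. So this instance does not depend on the pointer of $\tau$. The gates of the representatives are disjoint, and (4) shows that the conditional expectation of $\rho(y^{g,h})$ is at most $(K+\beta)\sigma(\tau)/D$. Therefore
$$\mathbb E\left[\frac{\rho(y^{g,h})}{\sigma_{h+1}}\right]\le\frac{K+\beta}{D}.$$

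The pattern $y^{g,h}$ is uniform on $\{0,\dots,h\}^c$. It is independent of the pointers, the gates, the patterns of the other leaves and the lottery, which together determine $\sigma_{h+1}$ and the function $\rho$. Hence
$$\mathbb E\left[\sum_{z\in\{0,\dots,h\}^c}\frac{\rho(z)}{\sigma_{h+1}}\right]\le\frac{H^c(K+\beta)}{D}.$$

Let $\mathcal E$ be the event that condition (b) of Lemma 3 fails. On $\mathcal E$, the last sum is at least $1/2$ for some $h<H$. By Markov's inequality and a union bound,
$$\Pr[\mathcal E]\le\frac{2H^{c+1}(K+\beta)}{D}.$$

**Step 3: some gate rarely wins its test.** Let $\mathcal W$ be the event that all members of $X_g$ win in $T_g$. By (F1), condition (a) of Lemma 3 holds on $\mathcal W$. So on $\mathcal W\setminus\mathcal E$, a member of $X_g$ wins on $\theta(z)$ for some $z\in Z$.

Neither event, nor the outcomes on the instances $\theta(z)$, depends on $y^{g,H}$. That pattern equals any given $z$ with probability $(H+1)^{-c}$. Thus
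$$\Pr[\text{a member of }X_g\text{ wins on }\theta]\ \ge\ (H+1)^{-c}\big(\Pr[\mathcal W]-\Pr[\mathcal E]\big).$$

The $B$ roots give $B$ disjoint gates in the same instance $\theta$, and there are only $K$ items. So for some root the left-hand side is at most $K/B$. For that root,
$$\Pr[\mathcal W]\ \le\ \delta:=\frac{K(H+1)^c}{B}+\frac{2H^{c+1}(K+\beta)}{D}.$$

**Step 4: its test has low welfare.** The test $T_g$ does not depend on $X_g$. Whenever at least $c$ buyers of $L_g$ win in $T_g$, the gate lies among them with conditional probability at least $1/\binom{K+1}{c}$. So the probability that at least $c$ buyers of $L_g$ win is at most $\binom{K+1}{c}\delta$. The welfare on $T_g$ never exceeds $Kw_g$. By Step 1 and (F2),
$$\mathbb E\left[\frac{\text{welfare on }T_g}{w_g}\right]\le c-1+\frac KM+K\binom{K+1}{c}\delta.$$

For large enough $M$, $B$ and $D$, the right-hand side is less than $c-1+\varepsilon$. The test is independent of the lottery, so some realisation of $T_g$ is the required instance. ∎

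Every true instance and every reported instance in this proof is $c$-connected. The bound therefore holds even if the seller knows the connectivity in advance.

The proof uses coalitions of up to $c$ buyers. We show next that smaller coalitions force no loss.

**Theorem 5.** *For every $c\ge2$ there is an IR, WBB and $(c-1)$-GSP mechanism whose outcome on every $c$-connected instance is that of VCG among $N$.*

*Proof.* Call a participant *secure* if no set of fewer than $c$ other buyers meets all invitation chains to her. Let $Q\supseteq r_s$ be the set of secure participants. Let $F$ be the set of members of $Q$ who invite a buyer outside $Q$. Compute VCG among $Q$, and proceed as follows.

- If $F=\emptyset$, every member of $Q$ receives her VCG allocation and payment.
- If $0<|F|<c$, only the member of $F$ with the smallest name receives hers.
- If $|F|\geq c$, nobody does.

All other buyers get nothing and pay nothing. This mechanism is IR and WBB. On a $c$-connected instance we have $Q=N$ and $F=\emptyset$, as required.

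Suppose that all members of $S$ gain from a deviation, where $|S|<c$. Let $Q,F$ be the sets when $S$ is truthful, and $Q',F'$ the sets after the deviation. All members of $S$ win after the deviation. So either $F'=\emptyset$, or $|F'|<c$ and $S=\{\min F'\}$. In both cases $Y=S\cup F'$ is a subset of $Q'$ with $|Y|<c$.

When $S$ is truthful, every invitation from $Q'$ to a buyer outside $Q'$ is sent by a member of $Y$. So $Y$ meets every chain to a buyer outside $Q'$, and $Q\subseteq Q'$. The deviation only removes invitations, so also $Q'\subseteq Q$. Thus $Q=Q'$ and $F'\subseteq F\subseteq Y$.

If $F'\ne\emptyset$, then $F=F'$. If $F'=\emptyset$, then $F\subseteq S$. In either case, some $i\in S$ receives her VCG outcome when $S$ is truthful. Her utility is then at least $v_i-p$, where $p$ is the VCG price among $Q$.

The deviation does not lower this price. This is clear if $|Q|\le K$. Otherwise, one of the $K+1$ highest bidders before the deviation is a VCG loser after it. She is not in $S$, so she still bids at least $p$. Hence $i$ does not gain, a contradiction. ∎

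Unlike AFM, this mechanism depends on $c$, and it may earn nothing on networks that are not $c$-connected. We can now state the exact guarantees.

**Corollary 1.** *Among IR, WBB and $t$-GSP mechanisms or lotteries, the largest fraction of the optimal welfare that can be guaranteed on all $c$-connected instances is*
$$\begin{cases}1&\text{if }t<c,\\[2pt] \min\{1,(c-1)/K\}&\text{if }t\ge c.\end{cases}$$
*The same holds for the revenue as a fraction of $Kv^{(K+1)}(N)$. Moreover, if $t\geq c$, then every revenue guarantee on these instances of the form $\alpha_1v^{(K+1)}(r_s)+\alpha_2v^{(K+1)}(N)$, with constants $\alpha_1,\alpha_2\ge0$, is implied by (1).*

*Proof.* Theorems 1–3 and 5 attain the stated fractions. Consider the instance that consists of $K+1$ neighbours of the seller with equal positive valuations. It shows that no fraction exceeds $1$, and that $\alpha_1+\alpha_2\le K$.

For $t\ge c$ and $c\le K$, Theorem 4 bounds both fractions by $(c-1)/K$ and gives $\alpha_2\le c-1$. So $\alpha_2\le q$ whenever $t\geq c$. Since $v^{(K+1)}(r_s)\le v^{(K+1)}(N)$, the two bounds on the coefficients imply the last claim. ∎

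## 7 Conclusions

We have determined how much a seller of $K$ items can guarantee on $c$-connected networks when buyers may collude without side payments. Against single deviators, two disjoint paths to each buyer allow the full VCG outcome for any $K$. Against arbitrary coalitions, $K+1$ paths are needed. Below that, each additional path secures exactly one more item, and rewards do not improve the worst case.

Two questions remain. First, the networks in Theorem 4 are extremely large, whereas $(K+1)^2$ buyers suffice for deterministic mechanisms without rewards. We do not know how much rewards can help on networks of moderate size. Second, our bound covers lotteries over group strategy-proof mechanisms. It does not cover randomised mechanisms that resist coalitions only in expectation.
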